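# GraphBoot Revisited: A Counterexample to Its Consistency Theorem and Short Proofs of Corrected Versions

Claude

*Autonomous unpublished manuscript*

**Abstract**—GraphBoot estimates a mean node feature from a snowball sample and measures the error by resampling seeds and non-seeds separately. Its main theorem asserts that the estimator and its bootstrap version have the same limiting distribution. We show that this theorem is false as stated, so it has no proof at full strength. On a cycle with binary features, the bootstrap recovers at most 3/8 of the limiting variance.

We prove three replacements, each for a growing number of seeds that form a vanishing fraction of the network. First, the two limits agree for i.i.d. features with a finite fourth moment, asymptotically equal degrees and few repeated nodes. Second, for bounded degrees, a fixed number of waves and nondegenerate deterministic features with bounded fourth moments, we give a necessary and sufficient condition for consistency. Third, a modified estimator is unbiased on every network, and its bootstrap is consistent under a kurtosis condition. The only central limit theorem used is Lyapunov's, for independent summands.

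**Index Terms**—Bootstrap consistency, snowball sampling, node features, homophily, coupling.

## 1 Introduction

Following edges from a few random nodes is a cheap way to collect network data. However, neighbors often resemble each other, so the resulting sample can carry much less information than its size suggests. A confidence interval has to account for this loss.

Akcora, Gel, Kantarcioglu, Lyubchich and Thuraisingham [1] proposed GraphBoot for constructing such intervals. Their Theorem 1 asserts consistency whenever the sample grows while remaining a vanishing fraction of the network. Their argument uses rejective sampling, a divergence between sampling designs and the delta method.

Our aim was a simpler proof of that theorem at full strength. **This aim cannot be met, because the theorem is false.** Each positive result below therefore adds hypotheses or changes the estimator. All of them assume that the number of seeds grows but remains a vanishing fraction of the nodes. The contributions are:

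- A counterexample on a connected regular network with bounded features, for every fixed number of waves (Theorem 1).
- A short proof that the two limiting distributions agree when the features are i.i.d. with a finite fourth moment, the degrees are asymptotically equal and repeated nodes are rare or removed (Theorem 2).
- An exact criterion for consistency of the unchanged method, for bounded degrees, a fixed number of waves and nondegenerate deterministic features with bounded fourth moments (Theorem 3).
- A modified estimator on the same data whose bootstrap is consistent under a kurtosis condition, with no restriction on degrees or waves (Theorem 4).

Section 2 credits earlier work and Section 3 fixes the definitions. The proofs are in Section 4. Section 5 works through examples, and Section 6 concludes.

## 2 Related Work

The results draw on two fields: bootstrap methods for networks and finite population sampling.

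**Bootstrap on networks.** GraphBoot extends the patchwork bootstrap for degrees [2], [3]. The preprint of Thompson et al. [2, Sec. III.D] linearizes its estimator as a nearly independent sum over seeds, and observes that the bootstrap does not resample those summands. Theorem 3 carries out that linearization for GraphBoot, with control of overlapping neighborhoods. We make no claim about the results of [2], [3] themselves.

Variance inflation caused by network structure is well known in respondent-driven sampling [4], and Fellows [5] documents how it leads common bootstraps to understate uncertainty. The tree bootstrap [6] retains dependence by resampling along recruitment trees. Our counterexample uses this familiar mechanism. We know of no earlier refutation or alternative proof of [1, Theorem 1].

**Finite population sampling.** Coupling a sample to independent selections goes back to Hájek [7]. Lemma 1 is the single-stage case of Chauvet's coupling [8, Algorithm 4.1 and Proposition 4.1], reproved here. Lemma 2 uses an argument of Efron–Stein type; see [9] for such inequalities without replacement.

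Theorem 4 combines three known devices: the weight sharing of Birnbaum and Sirken [10] (see also [11]), Metropolis weights [12], and the bootstrap of primary sampling units, whose consistency is studied in [8].

## 3 Problem Statement and Preliminaries

**Network.** Consider a sequence of simple undirected graphs without isolated nodes. The node set is $N$ and $n=|N|$. Node $v$ has degree $k_v$ and feature $f_v\in\mathbb R$, and $u\sim v$ denotes adjacency. For $g:N\to\mathbb R$, write

$$\langle g\rangle=\frac1n\sum_v g_v,\qquad V(g)=\langle g^2\rangle-\langle g\rangle^2 .$$

The target is $\bar F=\langle f\rangle$.

**Seeds and waves.** The seed set $S$ is a uniformly random $m$-subset of $N$. The seed average $\bar g_S$ has mean $\langle g\rangle$ and variance $\frac{n-m}{n-1}V(g)/m\le V(g)/m$. Throughout,

$$m\to\infty,\qquad m/n\to0 .$$

The regime in [1] is $l\to\infty$ and $l/n\to0$, where $l$ counts all sampled nodes. For bounded degrees and a fixed number of waves, the two regimes coincide.

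The sampler [1, Algorithm 1] runs $d\ge1$ waves. Each wave follows every undeleted edge out of the nodes of the previous wave, lists the nodes reached, and then deletes the edges used.

Let $\rho(v)$ be the distance from $v$ to $S$. By induction, wave $w$ contains every node with $\rho=w$ and none with $\rho>w$. After it, the deleted edges are those having an endpoint with $\rho<w$. Hence the number of times that $v$ is listed is

$$c_v=c_v(S)=\#\{u\sim v:\ \rho(u)<d,\ \rho(u)\le\rho(v)\}. \tag{1}$$

The list has length $L=\sum_vc_v\ge m$.

**Estimators.** The source assigns inclusion probability $m/n$ to seeds and approximates that of a listed node by $k_vL/n$. With $\hat\mu=\bar k_S$, its estimator [1, Eqs. (2), (5)] is

$$t=\frac{\bar f_S+\hat\mu L^{-1}\sum_vc_vf_v/k_v}{1+\hat\mu L^{-1}\sum_vc_v/k_v}. \tag{2}$$

The bootstrap makes $m$ uniform draws from $S$, and $L$ draws from the list with probabilities $q_v\propto c_v/k_v$. All draws are independent. Let $A^*$ and $B^*$ be the two averages of the drawn features. With the source's bootstrap weights $m/n$ and $L/n$, [1, Eq. (3)] becomes

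$$t^*=\tfrac12(A^*+B^*). \tag{3}$$

Stars on $\Pr$, $E$ and $\operatorname{Var}$ denote conditioning on the observed data.

**The claim.** Read literally, the display in [1, Theorem 1] implies

$$\sqrt n\,\big|(t-\bar F)-(t^*-E^*t^*)\big|\to0\quad\text{in probability}. \tag{4}$$

The accompanying text speaks of identical limiting distributions. Its standard meaning, which we call *consistency*, is

$$\Delta:=\sup_x\big|\Pr\{t-\bar F\le x\}-\Pr{}^*\{t^*-E^*t^*\le x\}\big|\to0\quad\text{in probability}. \tag{5}$$

Multiplying both errors by $\sqrt n$, or any other positive deterministic factor, leaves $\Delta$ unchanged.

**Lyapunov's theorem** [13, Sec. 27]. Suppose that each row of an array consists of independent centered variables $\xi_i$ with total variance $s^2>0$. If $\sum_iE\xi_i^4/s^4\to0$, the distribution function of $\sum_i\xi_i/s$ converges uniformly to the standard normal distribution function $\Phi$.

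By passing to almost surely convergent subsequences, the theorem also applies conditionally when this ratio tends to zero in probability. When centering, we use $E(\xi-E\xi)^4\le16E\xi^4$. All limits of conditional laws below are in probability.

## 4 Consistency of the Node Feature Bootstrap

### 4.1 Failure of the Published Statement

**Theorem 1 (Counterexample).** *Fix $d\ge1$. Take the cycle on $n=2m^3$ nodes, with $f=1$ on an arc of $n/2$ nodes and $f=-1$ elsewhere. Then $l\to\infty$ and $l/n\to0$, but*

$$\sqrt m\,(t-\bar F)\Rightarrow\mathcal N(0,1),\qquad \sqrt m\,(t^*-E^*t^*)\Rightarrow\mathcal N\Big(0,\frac14+\frac1{8d}\Big),$$

*the latter conditionally on the data. Both (4) and (5) fail.*

*Proof.* We have $\bar F=0$ and $m\le l\le(2d+1)m$. With probability $1-O(m^2/n)$, a collection of $m$ independent uniform nodes has no repetition, and given this it is a uniform $m$-subset. The features of independent uniform nodes are independent fair signs. Thus $\sqrt m\,\bar f_S\Rightarrow\mathcal N(0,1)$.

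By a union bound, with probability $1-O(m^2/n)$ the seeds are more than $2d$ apart and none is within distance $d$ of a node of the opposite sign. On this event each seed contributes $2d$ copies of its own feature to the list. Hence $t=\bar f_S$, which gives the first limit.

On the same event, the $m+2dm$ bootstrap draws are independent signs with mean $\bar f_S$. Therefore

$$m\operatorname{Var}^*t^*=(1-\bar f_S^{\,2})\Big(\frac14+\frac1{8d}\Big).$$

The Lyapunov ratio is $O_P(1/m)$, which gives the second limit.

The limits differ, so (5) fails. The second limit also holds unconditionally, by bounded convergence. Since $m\le n$, (4) would force the two limits to agree, so (4) fails too. ∎

**Other conventions do not help.** On the event above no node is sampled twice, so it is immaterial whether repetitions are counted. Using exact inclusion probabilities in (2) still gives $t=\bar f_S$, by the symmetry of the cycle. Replacing (3) by $(1-\lambda)A^*+\lambda B^*$, for any $\lambda\in(0,1]$, gives limiting variance $(1-\lambda)^2+\lambda^2/(2d)<1$. Rotating the features uniformly makes them random and stationary without changing either limit.

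**The gap in the original argument.** The proof in [1] passes from nearly equal inclusion probabilities to closeness to a rejective design. On the cycle the inclusion probabilities are exactly equal, yet nodes arrive in blocks of $2d+1$. The proof also concludes that two normal limits coincide without comparing their variances.

### 4.2 A Short Proof for Independent Features

The proof in [1] assumes along the way that degrees concentrate around their mean. We make this precise and add independence of the features. Let

$$Q=\sum_{v\in S}c_v+\sum_v\binom{c_v}2$$

count the repetitions in the sample. Since [1, Theorem 1] describes the sample as a set, we also allow the *reduced list*, from which seeds and duplicates are removed. In that case $c_v$ and $L$ refer to the reduced list, and $Q=0$.

**Theorem 2 (Independent features).** *Assume that*

- *(a) the features are i.i.d. from a fixed nondegenerate law with a finite fourth moment, and are independent of $S$;*
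- *(b) $k_{\max}/k_{\min}\to1$;*
- *(c) the reduced list is used, or $Q=o_P(L)$.*

*Put $a=\frac14\operatorname{Var}(f_v)\,(1/m+1/L)$. Then $(t-\bar F)/\sqrt a$, given $S$, and $(t^*-E^*t^*)/\sqrt a$, given the data, both converge in law to $\mathcal N(0,1)$. If also $m/L$ converges in probability to a constant, then (5) holds.*

*Proof.* Shift and scale the features to have mean 0 and variance 1.

First, $L\to\infty$ in probability. For the full list, $L\ge m$. For the reduced list, the expected number of ordered adjacent pairs in $S$ is at most $mk_{\max}(m-1)/(n-1)=o(mk_{\min})$. So at least $(1-o_P(1))mk_{\min}$ edges leave $S$, and dividing by $k_{\max}$ gives $L\ge(1-o_P(1))m$.

Condition on $S$. By (b), $\hat\mu/k_v\to1$ uniformly. Hence $t=\sum_vw_vf_v$, where $\sum_vw_v=1$ and, uniformly in $v$,

$$w_v=(1+o(1))\Big(\frac{\mathbf 1_{v\in S}}{2m}+\frac{c_v}{2L}\Big).$$

The squares of the bracketed terms sum to

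$$a+\frac1{2mL}\sum_{v\in S}c_v+\frac1{2L^2}\sum_v\binom{c_v}2,$$

which lies between $a$ and $a(1+2Q/L)$. Also $c_v\le1+\sqrt{2Q}$. By (c), therefore, $\sum_vw_v^2=(1+o_P(1))a$ and $\max_vw_v^2=o_P(a)$.

The independent sum $t-\bar F=\sum_v(w_v-1/n)f_v$ has variance $\sum_vw_v^2-1/n=(1+o_P(1))a$, because $m/n\to0$. Its largest squared coefficient is $o_P(a)$, so Lyapunov's theorem gives the first limit.

For the bootstrap, $q_v=(1+o(1))c_v/L$, so $\sum_vq_v^2=o_P(1)$. The inequalities of Chebyshev and Markov give

$$\sum_vq_vf_v=o_P(1),\qquad\sum_vq_vf_v^2=1+o_P(1),\qquad\sum_vq_vf_v^4=O_P(1).$$

The same holds for the uniform weights on $S$. Thus $\operatorname{Var}^*t^*=(1+o_P(1))a$, and the fourth moments of the centered summands of $t^*$ total $O_P(m^{-3}+L^{-3})=o_P(a^2)$. Lyapunov's theorem gives the second limit.

If $m/L$ has a constant limit, then $ma$ has a positive constant limit. Both errors multiplied by $\sqrt m$ then have the same nondegenerate normal limit, which proves (5). ∎

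### 4.3 An Exact Criterion for Bounded Degrees

For the rest of Section 4 the features are deterministic, so any pattern of homophily is allowed. We use the full list (1). Two lemmas reduce the snowball sample to independent draws.

**Lemma 1 (Chauvet's coupling).** *The set $S$ can be coupled with independent uniform nodes $X_1,\dots,X_m$ so that, for every $g$,*

$$E\Big(\sum_ig_{X_i}-\sum_{v\in S}g_v\Big)^2=\frac{m(m-1)}{n-1}V(g).$$

*Proof.* Complete the set $\{X_1,\dots,X_m\}$ uniformly at random to an $m$-set $S$. By symmetry, $S$ is uniform. Let $b_v=\#\{i:X_i=v\}$ and $D_v=b_v-\mathbf 1_{v\in S}$. Since $b_v\mathbf 1_{v\in S}=b_v$ and $Eb_v=\Pr\{v\in S\}$,

$$ED_v^2=E\,b_v(b_v-1)=m(m-1)/n^2 .$$

The $D_v$ are exchangeable and sum to zero, so $ED_uD_v=-ED_v^2/(n-1)$ for $u\ne v$. Expanding $E(\sum_vD_vg_v)^2$ gives the identity. ∎

Below, $B_v$ is the ball of radius $d$ around $v$. The letter $C$ denotes constants that depend only on $d$ and a bound $K$ on the degrees.

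**Lemma 2 (Overlaps).** *Suppose that all degrees are at most $K$. Put $r_v(S)=c_v(S)-\sum_{s\in S}c_v(\{s\})$ and $R(S)=\sum_vg_vr_v(S)$. Then*

$$\operatorname{Var}R(S)\le Cm^2\langle g^2\rangle/n .$$

*Proof.* By (1), $r_v(S)$ depends only on $S\cap B_v$ and vanishes when $|S\cap B_v|\le1$. Both $|r_v|$ and $|B_v|$ are at most $C$.

Let $S$ consist of the first $m$ entries of a uniform ordering $Y_1,\dots,Y_n$ of $N$. Fix $i\le m$ and choose $J$ independently and uniformly from $\{i,\dots,n\}$. Swap $Y_i$ with $Y_J$, and let $S'$ be the new seed set. Given $Y_1,\dots,Y_i$, the new ordering is uniform among those that start with $Y_1,\dots,Y_{i-1}$. Therefore the $i$th increment of the martingale $E[R(S)\mid Y_1,\dots,Y_i]$ equals

$$E[R(S)-R(S')\mid Y_1,\dots,Y_i].$$

If $r_v(S)\ne r_v(S')$, then $J>m$ and $B_v$ contains $Y_i$ or $Y_J$. This allows at most $C$ nodes $v$. Moreover, $B_v$ must also contain one of the other $m-1$ seeds, so for each $v$ the event has probability at most $Cm/n^2$. By Cauchy–Schwarz,

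$$E\big(R(S)-R(S')\big)^2\le C\sum_vg_v^2\,\frac m{n^2}=\frac{Cm\langle g^2\rangle}n .$$

Apply Jensen's inequality and sum over the $m$ orthogonal increments. ∎

To state the criterion, collect seven sample averages:

$$Z(S)=\frac1{|S|}\Big(\sum_{v\in S}f_v,\ \sum_{v\in S}f_v^2,\ \sum_{v\in S}k_v,\ \sum_vc_v,\ \sum_v\frac{c_v}{k_v},\ \sum_v\frac{c_vf_v}{k_v},\ \sum_v\frac{c_vf_v^2}{k_v}\Big).$$

By (2) and (3), $t=\Psi(Z)$ and $m\operatorname{Var}^*t^*=W(Z)$, where

$$\Psi(z)=\frac{z_1z_4+z_3z_6}{z_4+z_3z_5},\qquad W(z)=\frac14\Big[z_2-z_1^2+\frac1{z_4}\Big(\frac{z_7}{z_5}-\frac{z_6^2}{z_5^2}\Big)\Big].$$

With $\zeta=EZ(S)$, define the deterministic quantities

$$\theta=\Psi(\zeta),\qquad\psi_s=\nabla\Psi(\zeta)\cdot Z(\{s\}),\qquad\sigma^2=V(\psi),\qquad\tau^2=W(\zeta).$$

**Theorem 3 (Exact criterion).** *Fix $d$ and $K$. Suppose that all degrees are at most $K$, that $\langle f^4\rangle=O(1)$, and that $\liminf V(f)>0$. Then (5) holds if and only if*

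$$\sqrt m\,(\theta-\bar F)\to0\qquad\text{and}\qquad\sigma^2-\tau^2\to0 .$$

*Proof.* Since $Ec_v\le K\Pr\{S\cap B_v\ne\emptyset\}\le Cm/n$, the vector $\zeta$ is bounded. Also $\zeta_3,\zeta_4\ge1$ and $\zeta_5\ge1/K$. Hence $\Psi$ and $W$ have uniformly bounded first and second derivatives on a ball of fixed radius around $\zeta$. Cauchy–Schwarz gives $\zeta_6^2\le\zeta_5\zeta_7$, so $\tau^2\ge V(f)/4$.

The vector $Z(\{s\})$ involves only nodes of $B_s$, with bounded coefficients. Its coordinates therefore have bounded mean squares over $s$. As $\Psi$ does not involve $z_2$ or $z_7$, we also have $\langle\psi^4\rangle=O(1)$.

Lemma 2, applied with $g=1,\ 1/k,\ f/k,\ f^2/k$, yields

$$Z(S)-\zeta=\frac1m\sum_{s\in S}Z(\{s\})-\frac1n\sum_{s\in N}Z(\{s\})+O_P(n^{-1/2}).$$

In particular, $Z(S)-\zeta=O_P(m^{-1/2})$. Taylor's formula, Lemma 1 and $m/n\to0$ now give

$$\sqrt m\,(t-\theta)=\frac1{\sqrt m}\sum_{i=1}^m\big(\psi_{X_i}-\langle\psi\rangle\big)+o_P(1),\qquad m\operatorname{Var}^*t^*=\tau^2+o_P(1). \tag{6}$$

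Every subsequence has a further subsequence along which

$$\sigma\to\sigma_0,\qquad \tau\to\tau_0>0,\qquad \sqrt m\,(\theta-\bar F)\to\beta\in[-\infty,\infty].$$

It suffices to prove the equivalence along such a subsequence. By (6), $\sqrt m\,(t-\theta)\Rightarrow\mathcal N(0,\sigma_0^2)$. This follows from Lyapunov's theorem if $\sigma_0>0$ and from Chebyshev's inequality if $\sigma_0=0$.

The two resampling laws have fourth moments at most $m^{-1}\sum_{v\in S}f_v^4$ and $Km^{-1}\sum_vc_vf_v^4$, respectively. Both bounds have bounded expectation. Since $L\ge m$, the bootstrap Lyapunov ratio is $O_P(1/m)$, and $\sqrt m\,(t^*-E^*t^*)\Rightarrow\mathcal N(0,\tau_0^2)$ conditionally. Consequently,

$$\Delta=\sup_x\big|\Pr\{\sqrt m\,(t-\bar F)\le x\}-\Phi(x/\tau_0)\big|+o_P(1).$$

The deterministic supremum tends to zero exactly when $\beta=0$ and $\sigma_0=\tau_0$. ∎

**Corollary 1 (One wave).** *Under the hypotheses of Theorem 3, let $d=1$, $y=f-\bar F$ and $\mu=\langle k\rangle$. Then (5) holds if and only if*

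$$\frac1n\sum_s\Big(y_s+\sum_{v\sim s}\frac{y_v}{k_v}\Big)^2-\Big(1+\frac1\mu\Big)V(f)\to0 .$$

*Proof.* Replacing $f$ by $y$ does not affect (5). For one wave, $Ec_v=mk_v/n$, so $\zeta=(0,V(f),\mu,\mu,1,0,V(f))$. Hence $\theta=0$ and $\tau^2=\frac14(1+1/\mu)V(f)$. Also $\psi_s=\frac12(y_s+\sum_{v\sim s}y_v/k_v)$, which has mean zero. Apply Theorem 3. ∎

### 4.4 A Modified Estimator for Arbitrary Networks

Theorem 3 identifies two obstacles: bias and a mismatch of variances. Both disappear if each seed's neighborhood is first summarized by one suitably weighted number.

Let $M_{uv}=1/\max(k_u,k_v)$ for $u\sim v$. Set the other off-diagonal entries to zero, and choose the diagonal so that each row sums to 1. Then $M$ is nonnegative and symmetric. Define

$$h=M^df,\qquad\tilde t=\bar h_S,$$

and let $\tilde t^*$ be the average of $m$ independent uniform draws from $(h_s)_{s\in S}$.

Computing $h_s$ requires only the edges incident to nodes within distance $d-1$ of $s$, and the features and degrees in $B_s$. GraphBoot already traverses these edges and uses these features and degrees.

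**Theorem 4 (Modified estimator).** *For every network and every $d$, we have $E\tilde t=\bar F$ and $\operatorname{Var}\tilde t\le\operatorname{Var}\bar f_S$. If $V(h)>0$ and*

$$\kappa:=\frac{\langle(h-\bar F)^4\rangle}{V(h)^2}=o(m),$$

*then (5) holds for $\tilde t$ and $\tilde t^*$. The degrees and $d$ may grow with $n$.*

*Proof.* The matrix $M^d$ is doubly stochastic. Thus $\langle h\rangle=\bar F$, and Jensen's inequality gives $V(h)\le V(f)$. This proves the first assertion.

Normalize so that $\bar F=0$ and $V(h)=1$. Lemma 1 gives $\sqrt m\,\tilde t=m^{-1/2}\sum_ih_{X_i}+o_P(1)$. This sum has Lyapunov ratio $\kappa/m$, so its limit is $\mathcal N(0,1)$.

The seed averages of $h$ and $h^2$ have variances at most $1/m$ and $\kappa/m$, so they tend to 0 and 1 in probability. The seed average of $h^4$ is $O_P(\kappa)$. Hence $m\operatorname{Var}^*\tilde t^*\to1$ in probability, and the bootstrap Lyapunov ratio is $O_P(\kappa/m)$. The conditional limit of $\sqrt m\,(\tilde t^*-E^*\tilde t^*)$ is therefore also $\mathcal N(0,1)$. ∎

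## 5 Examples

The numbers below are limits computed from the definitions. They do not concern the finite-sample experiments or the software of [1].

**Example 1 (Coverage).** Take the cycle of Theorem 1 with $d=2$. Here $E^*t^*=t$ with probability tending to one. The nominal 95% percentile interval, based on exact bootstrap quantiles, has limiting coverage

$$2\Phi\big(\Phi^{-1}(0.975)\sqrt{5/16}\big)-1\approx0.73 .$$

For the modified estimator, $|h|\le1$ and $h=f$ at all but a bounded number of nodes. Thus $\kappa\to1$, and the limiting coverage is 0.95.

**Example 2 (Even the unscaled limits can differ).** Take $m^3$ disjoint three-node paths and $d=2$. Put $f=1$ at the middle nodes and $f=0$ at the ends, so that $\bar F=1/3$. With probability tending to one, the seeds lie in different paths. The fraction of seeds that are middle nodes tends to $1/3$.

A middle seed lists both ends, while an end seed lists the middle and the other end. Hence, in probability,

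$$(Z_1,Z_3,Z_4,Z_5,Z_6)\to\big(\tfrac13,\tfrac43,2,\tfrac53,\tfrac13\big),\qquad t\to\tfrac5{19},\qquad t^*\to\tfrac12\big(\tfrac13+\tfrac15\big)=\tfrac4{15}.$$

The two limits differ from each other and from $\bar F$. The exact inclusion probabilities are the same for all nodes here. Using them in (2) gives $t\to1/3$, which still differs from the limit of $t^*$.

**Example 3 (Independence alone is not enough).** Keep these paths, take $d=1$, and let the features be independent fair signs. Conditions (a) and (c) of Theorem 2 hold.

Now $\hat\mu/L=1/m$ and the denominator of (2) tends to 2. Asymptotically, the list contains $2m/3$ ends and $2m/3$ middles. The coefficients $w_v$ of $t$ and the bootstrap variance therefore satisfy

$$m\sum_vw_v^2\to\tfrac14\big(1+\tfrac23+\tfrac16\big)=\tfrac{11}{24},\qquad m\operatorname{Var}^*t^*\to\tfrac14\big(1+\tfrac34\big)=\tfrac7{16}.$$

All coefficients are $O(1/m)$, so Lyapunov's theorem gives normal limits with these two different variances. Thus condition (b) cannot simply be dropped.

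## 6 Conclusion

The GraphBoot consistency theorem fails as stated, even on a cycle with binary features. Its two limiting distributions do agree for i.i.d. features under the moment, degree and repetition conditions of Theorem 2, where the proof is a direct comparison of two independent sums. In the bounded-degree setting of Theorem 3, consistency is equivalent to negligible bias together with matching variances. Resampling one doubly stochastic average per seed secures both on any network, under the kurtosis condition of Theorem 4. We have not characterized consistency of the unchanged method for general networks with unbounded degrees.
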